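# The Exact Beam Size for $K$-Beam Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-beam method for minimax optimization replaces the discontinuous solution of the inner maximization by $K$ candidates that move continuously. We determine how many candidates this takes. If the inner problem has dimension $D$ and at most $m$ maximum points, the worst-case number is exactly $D(m-s)+s$, where $s$ is the smallest digit sum of $m$ in a prime base. This many beams can follow all maximum points to any accuracy, including where they appear, vanish or merge. With fewer beams the maximum value can be missed by a fixed amount, even for a smooth objective that is strongly convex in the outer variable and has at most $m$ local maxima. The proof extends the recent computation of the Schwarz genus of configuration spaces from distinct points to colliding points.

## 1. Introduction

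A basic difficulty in solving $\min_{u\in\mathcal U}\max_{v\in\mathcal V}f(u,v)$, with $\mathcal U\subset\mathbb R^d$ and $\mathcal V\subset\mathbb R^D$, is that the set $R(u)$ of inner maximum points can jump. Hamm and Noh (2018) proposed keeping $K$ candidates, called beams, and descending against the best one. Their convergence theorem assumes that every point of $R(u)$ is close to a beam. They note that $K$ should be at least the number of local maxima, and otherwise leave it to the available resources.

Their max step is a continuous operation, so the method represents one discontinuous object by $K$ continuous ones. We ask: *if there are never more than $m$ maximum points, how many continuous beams are needed to follow them?*

The answer is not $m$. Take $u,v\in\mathbb C$ and $f(u,v)=-|v^2-u|^2$. The maximum points $\pm\sqrt u$ trade places as $u$ goes around the origin, so two continuous functions of $u$ cannot follow both.

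In this paper we answer the question for every $D$ and $m$. Let $s(m)$ be the minimum, over all primes $p$, of the sum of the base-$p$ digits of $m$. Theorem 12 shows that the worst-case beam size is

$$K^\ast=D\,(m-s(m))+s(m).$$

| $m$ | 2 | 3 | 5 | 6 | 7 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|
| $K^\ast$ | $D+1$ | $2D+1$ | $4D+1$ | $4D+2$ | $6D+1$ | $12D+1$ | $12D+2$ | $12D+3$ | $15D+1$ |

Thus a sixth maximum costs one more beam in every dimension, while a seventh costs $2D-1$. The number does not grow with the required accuracy. It is also the same whether we want every maximum point or only the maximum value.

The hardest part is the upper bound when $m$ is not a prime power. Counting dimensions then gives too many beams, and the known way to improve on that count breaks down where maximum points merge.

After related work and backgrounds (Secs. 2 and 3), Sec. 4 constructs the beams from a certain assignment rule. Sec. 5 shows that the rule exists and gives the lower bound, and Sec. 6 concludes. Proofs are in the Appendix.

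## 2. Related work

Hamm and Noh (2018, Lemma 8) approximate the maximum value with a fixed grid, which has of order $\epsilon^{-D}$ points. In set prediction, it is known that $m$ unordered points cannot be listed continuously in $m$ slots when $D,m\ge2$ (Zhang, 2021; Hayes et al., 2023).

The closest results concern the Schwarz genus: the number of open sets needed to order $m$ *distinct* points of $\mathbb R^D$ continuously. Smale (1987) related it to root finding. Vassiliev (1988) and Karasev (2009) proved that it is at least $(D-1)(m-s(m))+1$. Baris (2026) proved equality, as did Callegaro and Salvetti (2026) for $D=2$.

We borrow three ideas from the last two papers:

- colour the points and ignore collisions between different colours;
- combine colourings by transfers with coprime degrees, an argument that Baris credits to Crabb and Özaydin;
- return from stable homotopy by Freudenthal's theorem.

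Those proofs need the symmetric group to act freely. In our problem the free case is trivial: $m$ distinct points moving continuously over a convex $\mathcal U$ can be labelled globally, so $m$ beams suffice. All the difficulty comes from births and collisions. At a collision, forgetting colours is a branched map, and the transfer for coverings is unavailable.

Our new step (Lemmas 8–10) uses transfers on one cluster pattern at a time, and never requires them to agree between patterns. The resulting bound implies the upper bound of Baris (Sec. 5.5). Lemma 9 adapts the induction argument of Dress (1973). Our lower bound uses the configurations of Vassiliev and Karasev, with variable heights added.

## 3. Backgrounds

The sets $\mathcal U$ and $\mathcal V$ are compact and convex, and $f$ is continuous. We write $\phi(u)=\max_v f(u,v)$ and $\phi_A(u)=\max_{v\in A}f(u,v)$. The global and local maximum points are $R(u)\subseteq S(u)$. The graph of $R$ is closed.

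**Definition.** A *continuous $K$-beam* is a tuple $A(u)=(v^1(u),\dots,v^K(u))$ of continuous maps $\mathcal U\to\mathcal V$. Its error at $u$ is $d_H(R(u),A(u))=\max_{v\in R(u)}\min_k\|v-v^k(u)\|$.

Fix $m\ge2$ and put
$$s=s(m),\qquad n=(D-1)(m-s),\qquad K^\ast=m+n.$$
Let $G$ be the symmetric group of $[m]=\{1,\dots,m\}$, and let $SP^m=(\mathbb R^D)^m/G$ be the space of multisets of $m$ points. The simplex with vertex set $B$ is $\Delta^B$. A space is *finite of dimension at most $k$* if it is homotopy equivalent to such a CW complex.

We use three known results.

**Lemma 1** (Blagojević and Ziegler, 2014). *The space of $k$ distinct ordered points in $\mathbb R^D$ deformation retracts equivariantly onto a finite regular complex $\mathcal F_k$ of dimension $(D-1)(k-1)$. If $k$ is a power of a prime $p$ and $P_k$ is a Sylow $p$-subgroup of the symmetric group, then some class in $H^{(D-1)(k-1)}(BP_k;\mathbb F_p)$ is nonzero on $\mathcal F_k/P_k$.*

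For $D,k\ge2$, they show that an Euler class generates the top twisted cohomology of the unordered space, which is $\mathbb Z/p$ (see also Baris, 2026, Prop. 5.1). Reduction mod $p$ and then restriction to $P_k$ are injective, which gives the form above. If $D=1$ or $k=1$, use the class $1$.

**Definition.** For a finite set $B$, the space of *assignments* is
$$Z(B)=\{(z_1,\dots,z_K)\in(\Delta^B)^K:\text{ every vertex of }\Delta^B\text{ is one of the }z_k\}.$$
A surjection $B\to B'$ induces a map $Z(B)\to Z(B')$.

**Lemma 2** (Bárány, Shlosman and Szűcs, 1981). *For $K\ge|B|$, the space $Z(B)$ is $(K-|B|-1)$-connected.*

They prove this for the complex of $|B|$-tuples of disjoint nonempty faces of a simplex with $K$ vertices. For $|B|\ge2$, its face poset is the intersection poset of the convex sets $\{z_{\iota(b)}=b\ \forall b\}$, indexed by injections $\iota:B\to[K]$. These sets cover $Z(B)$, so the nerve theorem applies. For $|B|=1$, $Z(B)$ is a point.

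**Lemma 3** (Uspenskij, 1998; see also Weiss, 2005, Lemma 2.2). *If $\mathcal O\subseteq\mathcal U\times Y$ is open and every fiber $\mathcal O_u$ is nonempty and contractible, then $\mathcal O$ contains the graph of a continuous map $\mathcal U\to Y$.*

We also use spectra. The sphere spectrum is $\mathbb S$, and $\mathbb S[Y]=\Sigma^\infty_+Y$. The functor $\tau_{\ge-n}$ removes the homotopy groups below degree $-n$. All limits, fibers, cofibers and coends are homotopy ones.

## 4. Construction of the beams

Fix an accuracy $\delta>0$ and scales $\rho_j=100^{1-j}\delta$.

**Definition.** A finite set or multiset is *$j$-clustered* if it splits into $j$ nonempty clusters with diameters less than $\rho_j/50$ and mutual distances greater than $\rho_j/2$.

For a given $j$ the splitting is unique. The *level* of a set or multiset is the largest $j$ such that it contains $j$ points at pairwise distances at least $\rho_j$. By maximality, every point is at distance less than $\rho_{j+1}$ from one of these. Hence a set of level $j$ is $j$-clustered.

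The first step turns births and deaths into collisions.

**Lemma 4.** *If $|R(u)|\le m$ for all $u$, there is a continuous $\xi:\mathcal U\to SP^m$ with $d_H(R(u),\xi(u))<\delta/10$ for all $u$.*

A multiset can be clustered at several scales at once. We record this with nested balls.

**Definition.** Let $\emptyset\ne J\subseteq[m]$. A *chain* is a family $\lambda=(\lambda_j)_{j\in J}$ of partitions of a finite set in which $\lambda_{j'}$ refines or equals $\lambda_j$ for $j'>j$. The space $N_\lambda$ consists of families of open balls in $\mathbb R^D$, one for each pair $(j,C)$ with $C\in\lambda_j$. Balls with the same $j$ are disjoint. The ball of $(j',C')$ lies in the ball of $(j,C)$ whenever $j'>j$ and $C'\subseteq C$.

Let $N_J$ be the disjoint union of the $N_\lambda$ over chains on $[m]$ with $|\lambda_j|=j$, and put $X_J=N_J/G$. The blocks of $\lambda_{\min J}$, or equivalently the outermost balls, form a covering $B_J$ of $X_J$ with $\min J$ sheets. For $J\subseteq J'$, forgetting balls gives a map $x\mapsto x|_J$ from $X_{J'}$ to $X_J$. Inclusion of blocks gives a surjection $B_J(x|_J)\to B_{J'}(x)$.

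**Definition.** An *assignment rule* is a family of continuous sections
$$\sigma_J(x,t)\in Z(B_J(x)),\qquad (x,t)\in X_J\times\Delta^J,$$
such that $\sigma_{J'}(x,t)$ is the image of $\sigma_J(x|_J,t)$ whenever $J\subseteq J'$ and $t\in\Delta^J$.

In other words, it is a point of the limit over $J$ of the spaces of sections of $Z(B_J)$.

The $j$-clustered multisets form an open set $W_j$, and $W_1,\dots,W_m$ cover $SP^m$. Fix a partition of unity $t=(t_j)$ with closed supports inside the $W_j$. Given a rule and a multiset $\xi$, we proceed as follows.

1. Let $J=\{j:t_j(\xi)>0\}$.
2. For $j\in J$, put a ball of radius $\rho_j/10$ at the centroid of each $j$-cluster. This gives $x_J(\xi)\in X_J$.
3. Compute $z=\sigma_J(x_J(\xi),t(\xi))$.
4. Return the points $\hat w^k(\xi)=\sum_b z_k(b)\,\mathrm{centre}(b)$, where $b$ runs over the outermost balls.

These points jump only slightly, and the jumps can be averaged away.

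**Lemma 5.** *If an assignment rule exists, there are continuous maps $w^1,\dots,w^K:SP^m\to\mathbb R^D$ such that every point of every $\xi$ is within $\delta/2$ of some $w^k(\xi)$.*

## 5. Analysis

In Secs. 5.1–5.3 we set $K=K^\ast$ and show that a rule exists for $D\ge2$.

### 5.1. The obstruction

We begin with a dimension count. For a partition $\mu$ of $[m]$, let $N^\mu_\lambda=\prod_{M\in\mu}N_{\lambda|M}$, where $\lambda|M$ is the chain restricted to $M$. Balls belonging to different blocks of $\mu$ may now overlap.

**Lemma 6.** *Suppose $H\le G$ preserves the chain $\lambda$ and each block of $\mu$. Then all points of $N^\mu_\lambda$ have the same stabilizer in $H$, and this stabilizer preserves each block of each $\lambda_j$. The quotient $N^\mu_\lambda/H$ is finite of dimension at most $(D-1)(m-|\mu|)$.*

In particular, $X_J$ has dimension at most $(D-1)(m-1)$. Lemma 2 alone would give a rule if this were $n$. We must overcome an excess of $(D-1)(s-1)$.

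Let $\mathcal C$ be the category of nonempty sets of size at most $m$ and surjections. A *covered space* is a finite space $X$, in the sense of Sec. 3, with a $j$-sheeted covering $B$ for some $j\le m$. A morphism $(X',B')\to(X,B)$ is a map $h:X'\to X$ with a surjection of coverings $h^\ast B\to B'$.

For a functor $E$ from $\mathcal C$ to spectra, let $\Gamma(X;E)$ be the spectrum of sections of the local system $x\mapsto E(B(x))$. It is contravariant in the covered space. Put
$$\mathcal G(B)=\mathrm{cofib}\big(\mathbb S[Z(B)]\to\mathbb S\big),\qquad \Gamma(X)=\Gamma(X;\mathcal G).$$
For any diagram of covered spaces, the constant section $1$ of $\mathbb S$ gives a natural class $e\in\pi_0\lim\Gamma$. This is the stable obstruction of Klein and Williams (2007), applied to a diagram.

**Lemma 7.** *Let $D\ge2$. If $e=0$ in $\pi_0\lim_J\Gamma(X_J)$, then an assignment rule exists.*

### 5.2. Truncated sections

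We next define a version of $\Gamma$ that behaves as if every space had dimension at most $n$. For a covered space $X$, consider the contravariant functor
$$\mathcal M_X(B')=\Gamma\big(X;\mathbb S[\mathcal C(B',-)]\big),\qquad B'\in\mathcal C.$$
Since $X$ is finite, $\Gamma(X;-)$ preserves colimits. Therefore $\Gamma(X)$ is the coend $\mathcal M_X\otimes_{\mathcal C}\mathcal G$.

**Definition.** The *truncated sections* are $\Gamma^\flat(X)=(\tau_{\ge-n}\mathcal M_X)\otimes_{\mathcal C}\mathcal G$.

This is again functorial in the covered space, and it has a natural map to $\Gamma(X)$.

**Lemma 8.** *(i) If $X$ has dimension at most $n$, then $\Gamma^\flat(X)\to\Gamma(X)$ is an equivalence. (ii) $\pi_0\lim_J\Gamma^\flat(X_J)=0$.*

It remains to show that $e$ comes from truncated sections.

### 5.3. Colourings

Let $\mathrm{Col}$ be the $G$-set of surjections $[m]\to[s]$. The spaces
$$X_{J,q}=(N_J\times\mathrm{Col}^{q+1})/G,\qquad q\ge0,$$
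form a simplicial covered space over $X_J$. Faces delete a colouring, degeneracies repeat one, and the covering $B_J$ is pulled back.

**Lemma 9.** *For each $J$, the maps $\Gamma(X_J)\to\lim_q\Gamma(X_{J,q})$ and $\Gamma^\flat(X_J)\to\lim_q\Gamma^\flat(X_{J,q})$ are equivalences.*

These maps are pullbacks, so they are natural in $J$. Transfers enter only in proving that they are equivalences, which is done for each $J$ separately. This is how we get past the collisions.

**Lemma 10.** *The class $e\in\pi_0\lim_J\Gamma(X_J)$ is zero.*

### 5.4. The lower bound and the main theorem

Choose a prime $p$ and write $m=m_1+\dots+m_s$ with each $m_i$ a power of $p$. Place scaled copies of the $\mathcal F_{m_i}$ in disjoint balls inside $\{\|v\|\le1/2\}$. Their product $Y$ is a compact set of configurations $y=(y_1,\dots,y_m)$. It has dimension $n$, and $P=\prod_iP_{m_i}$ acts freely on it.

Let $\gamma>0$ be the least distance between two points of a configuration in $Y$, and put $r=\gamma/(4m)$. Giving the points heights $h_a$ produces the polyhedron
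$$Q=(Y\times\Delta^{[m]})/P,\qquad \dim Q=K^\ast-1.$$

**Lemma 11.** *Let $K<K^\ast$ and let $v^1,\dots,v^K:Q\to\mathbb R^D$ be continuous. Then there is $[y,h]\in Q$ at which $\|v^k-y_a\|\ge r$ for all $k$ and all $a$ with $h_a>0$.*

**Theorem 12.** *Let $D\ge1$, $m\ge2$ and $K^\ast=D(m-s(m))+s(m)$.*

*(a) Suppose $f$ is continuous and $|R(u)|\le m$ for all $u$. For every $\delta>0$ there is a continuous $K^\ast$-beam with $d_H(R(u),A(u))\le\delta$ for all $u$.*

*(b) Let $\mathcal U$ and $\mathcal V$ be unit balls, with $d\ge2K^\ast-1$. There is a $C^\infty$ function $f$, strongly convex in $u$ and with $|S(u)|\le m$ for all $u$, such that every continuous $K$-beam with $K<K^\ast$ satisfies*
$$\phi(u)-\phi_{A(u)}(u)\ge\frac1{2m}\quad\text{for some }u.$$

### 5.5. Summary and discussions

- **The beams give approximate subgradients.** Suppose $f$ is convex and differentiable in $u$ and $l$-Lipschitz in $v$. If $v$ is the best beam of (a) at $u$, then $\phi(u')\ge f(u',v)\ge\phi(u)-l\delta+\langle\nabla_uf(u,v),u'-u\rangle$. So we do not need Hamm and Noh's second condition, that every beam be near a local maximum.
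- **Memory does not avoid (b).** Suppose the beams after $N$ steps depend continuously on $u_0,\dots,u_N$. This holds for projected gradient ascent with any step sizes, momentum or number of inner steps. Along the paths $u_i=u_0+(i/N)(u-u_0)$, the final beams are continuous in $u$. Hence they fail on one such path if $K<K^\ast$, however large $N$ is. We do not claim that the min step produces this path, and discontinuous restarts are not covered.
- **The genus bound follows.** Restrict Lemma 5 to $\mathcal F_m$, with $\delta$ small. For each point $y_a$, normalize the weights $(\delta-\|w^k-y_a\|)_+$ over $k$. This maps $\mathcal F_m$ equivariantly to the complex of $m$-tuples of disjoint faces of a simplex with $K^\ast$ vertices. That complex is free of dimension $n$, so the Schwarz genus is at most $n+1$.

## 6. Conclusions

The worst-case number of continuous beams is determined by the inner dimension and the prime-base digits of the number of maxima. Our upper bound is an existence result. It gives no efficient way to compute the beams and no bound on how fast they move. The exact beam size for outer dimension $d<2K^\ast-1$ also remains open.

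## References

- Bárány, I., Shlosman, S. B., and Szűcs, A. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.* 23, 1981.
- Baris, N. The Vassiliev–Karasev lower bound for the Schwarz genus of configuration spaces is sharp. arXiv:2612.29248, 2026.
- Blagojević, P. V. M., and Ziegler, G. M. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.* 200, 2014.
- Callegaro, F. G., and Salvetti, M. The exact Schwarz genus and homological genus of the braid covering. arXiv:2612.34510, 2026.
- Dress, A. Contributions to the theory of induced representations. *Lecture Notes in Math.* 342, 1973.
- Hamm, J., and Noh, Y.-K. $K$-beam minimax: Efficient optimization for deep adversarial learning. *ICML*, 2018.
- Hayes, B., Saitis, C., and Fazekas, G. The responsibility problem in neural networks with unordered targets. arXiv:2304.09499, 2023.
- Karasev, R. N. The genus and the category of configuration spaces. *Topology Appl.* 156, 2009.
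- Klein, J. R., and Williams, E. B. Homotopical intersection theory I. *Geom. Topol.* 11, 2007.
- Smale, S. On the topology of algorithms I. *J. Complexity* 3, 1987.
- Uspenskij, V. V. A selection theorem for $C$-spaces. *Topology Appl.* 85, 1998.
- Vassiliev, V. A. Braid group cohomologies and algorithm complexity. *Funct. Anal. Appl.* 22, 1988.
- Weiss, M. What does the classifying space of a category classify? *Homology Homotopy Appl.* 7, 2005.
- Zhang, Y. Learning to represent and predict sets with deep neural networks. arXiv:2103.04957, 2021.

## Appendix: Proofs

### Proof of Lemma 4

Let $j(u)$ be the level of $R(u)$. Since $R$ has a closed graph and $\mathcal V$ is compact, $j(u')\le j(u)$ for all $u'$ near $u$. For each of the $j(u)$ clusters $C$ of $R(u)$, put
$$V_C=\{v\in\mathbb R^D:\|v-c\|<\rho_{j(u)}/10\text{ for all }c\in C\}.$$
These sets are open and convex, contain their clusters, and have disjoint closures. Let $\mathcal O_u\subseteq SP^m$ consist of the multisets that meet every $V_C$. We check the hypotheses of Lemma 3.

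*The fibers are contractible.* Pick $v_C\in C$. By Tietze's theorem there is a continuous self-map of $\mathbb R^D$ sending each $\overline{V_C}$ to $v_C$. The linear homotopy from the identity to this map preserves each $V_C$. It therefore deforms $\mathcal O_u$, within itself, into the set of multisets containing all the $v_C$. That set is a copy of $SP^{m-j(u)}$, which is nonempty and contractible.

*The graph is open.* Let $\xi\in\mathcal O_u$ and $j=j(u)$. Let $(u',\xi')$ be sufficiently close to $(u,\xi)$, so that $j'=j(u')\le j$. Every point of $R(u')$ is then very close to one cluster $C$ of $R(u)$. For each $C$, some $y_C\in\xi'$ is at distance less than $\rho_j/10$ from all the points of $R(u')$ close to $C$. Take a cluster $C'$ of $R(u')$.

- If $j'=j$, the diameter bound forces all of $C'$ to be close to the same $C$. Hence $y_C\in V_{C'}$.
- If $j'<j$, some $y_C$ is within $\rho_j/10\le\rho_{j'}/1000$ of a point of $C'$. As $C'$ has diameter less than $\rho_{j'}/50$, again $y_C\in V_{C'}$.

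Thus $\xi'\in\mathcal O_{u'}$, and Lemma 3 gives the required map. ∎

### Proof of Lemma 5

Centroids of distinct $j$-clusters are more than $\rho_j/2-\rho_j/25$ apart, so the balls in step 2 are disjoint. For $j'>j$, each $j'$-cluster lies in one $j$-cluster, and the two centroids are within $\rho_j/50$. Since $\rho_j/50+\rho_{j'}/10<\rho_j/10$, the balls are nested. Thus $x_J$ is defined and continuous on $\bigcap_{j\in J}W_j$.

By the definition of $Z$, every outermost centre is one of the $\hat w^k(\xi)$. So every point of $\xi$ is within $\delta/50$ of some $\hat w^k(\xi)$.

Fix $\xi_0$ and let $J_0=\{j:\xi_0\in W_j\}$. For $\xi$ near $\xi_0$, the point $x_{J_0}(\xi)$ is defined and the set $J$ of step 1 lies in $J_0$. Running steps 2–4 with $J_0$ gives maps that are continuous near $\xi_0$. By the compatibility of the rule, this only replaces the centre of each ball by the centre of a ball containing it. So these maps are within $\delta/10$ of the $\hat w^k$.

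Glue the local maps with a partition of unity. The resulting $w^k$ are continuous and within $\delta/10$ of the $\hat w^k$. ∎

### Proof of Lemma 6

Balls with the same $j$ and $M$ are distinct. So an element of $H$ fixes a point exactly when it preserves each set $C\cap M$, for $C\in\lambda_{\max J}$ and $M\in\mu$. These elements form a normal subgroup $H_0$, which preserves each block of each $\lambda_j$.

View $\lambda|M$ as a rooted tree whose root has the outermost balls as children. Describe each ball in coordinates that make its parent the unit ball, using ordinary coordinates at the root. This identifies $N_{\lambda|M}$ with a product, over the non-leaf nodes, of spaces of $k$ disjoint balls, where $k$ is the number of children. Taking centres is a homotopy equivalence from each factor to a configuration space.

By Lemma 1 we obtain an $H$-map from $N_\lambda^\mu$ to a product of complexes $\mathcal F_k$, and it is a homotopy equivalence. The group $H/H_0$ acts freely on both sides, so the quotients are equivalent. In each tree, $\sum(k-1)$ is the number of leaves minus one, which is at most $|M|-1$. Summing over $M$ gives the bound. ∎

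### Proof of Lemma 7

Let $Z'(B)$ be the fiber of $\Omega^\infty\mathbb S[Z(B)]\to\Omega^\infty\mathbb S$ over $1$. If $e=0$, the section $1$ lifts to $\lim_J\Gamma(X_J;\mathbb S[Z])$. This gives a rule with values in $Z'$.

Let $|B|=j$. By Lemma 2, $Z(B)$ is $c$-connected with $c=n+m-j-1\ge0$. After a choice of base point, the natural map $Z(B)\to Z'(B)$ becomes $Z(B)\to\Omega^\infty\Sigma^\infty Z(B)$. It is $(2c+1)$-connected by Freudenthal's theorem.

Replace this map naturally by a fibration, and lift the rule by induction on $|J|$. At stage $J$, with $j=\min J$, the lift must be extended from $X_J\times\partial\Delta^J$ to $X_J\times\Delta^J$. Since $|J|-1\le m-j$, Lemma 6 shows that the relative cells have dimension at most $(D-1)(m-1)+m-j$.

The extension exists if this number is at most $2c+1=2n+2(m-j)-1$. It suffices that $(D-1)(m-2s+1)\ge1$. For a prime $p$ dividing $m$, the numbers $m$ and $m/p$ have the same base-$p$ digit sum. Hence $s\le m/2$, and the inequality holds. ∎

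### Proof of Lemma 8

(i) Sections of a local system of connective spectra over a complex of dimension at most $n$ have no homotopy below degree $-n$. So the truncation does not change $\mathcal M_X$.

(ii) Suppose the covering of $X$ has $j$ sheets, and let $\Sigma_j=\mathrm{Aut}[j]$. The functor $\Gamma(X;E)$ depends only on the $\Sigma_j$-spectrum $E([j])$, and it preserves colimits in that spectrum. Hence the natural map
$$\mathcal M_X([j])\wedge_{h\Sigma_j}\mathcal C(B',[j])_+\longrightarrow\mathcal M_X(B')$$
is an equivalence.

The group $\Sigma_j$ acts freely on the finite set of surjections $B'\to[j]$. So the left side is a finite sum of copies of $\mathcal M_X([j])$. Truncation commutes with finite sums, so the same formula holds for $\tau_{\ge-n}\mathcal M_X$. That is, $\tau_{\ge-n}\mathcal M_X$ is left Kan extended from $\Sigma_j$, and
$$\Gamma^\flat(X)\simeq\big(\tau_{\ge-n}\mathcal M_X([j])\big)\wedge_{h\Sigma_j}\mathcal G([j]).$$

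By Lemma 2, $\pi_i\mathcal G([j])=0$ for $i\le n+m-j$. Homotopy orbits preserve connectivity, so $\pi_i\Gamma^\flat(X)=0$ for $i\le m-j$.

The limit over nonempty $J\subseteq[m]$ has a finite filtration with layers $\Omega^{|J|-1}\Gamma^\flat(X_J)$. Since $|J|-1\le m-\min J$, every layer has $\pi_0=0$. ∎

### Proof of Lemma 9

*An integral contraction.* For any prime $p$, the orbits of a Sylow $p$-subgroup of $G$ on $[m]$ have sizes that are powers of $p$. There are therefore at least $s$ orbits, and the subgroup fixes an element of $\mathrm{Col}$. So $\mathrm{Col}$ has a $G$-orbit of size prime to $p$.

By Bézout's identity, some $G$-invariant $\zeta\in\mathbb Z[\mathrm{Col}]$ has coefficient sum $1$. The map $\kappa(c)=\zeta\otimes c$ is a $G$-equivariant contraction of the augmented complex
$$\cdots\to\mathbb Z[\mathrm{Col}^2]\to\mathbb Z[\mathrm{Col}]\to\mathbb Z.$$

*Restriction to one chain.* The space $X_J$ is a finite disjoint union of spaces $X=N_\lambda/G_\lambda$, where $G_\lambda$ is the stabilizer of $\lambda$. We treat each separately. Let $H_0$ be the common point stabilizer from Lemma 6, so that $\bar G=G_\lambda/H_0$ acts freely on $N_\lambda$.

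Over $X$, the space $X_{J,q}$ is the finite unbranched covering associated with the $\bar G$-set $T_q=\mathrm{Col}^{q+1}/H_0$. Let $T_{-1}$ be a point. Taking $H_0$-coinvariants turns $\kappa$ into a $\bar G$-equivariant contraction of $\mathbb Z[T_\bullet]$.

*A stable contraction.* Regard each $\mathbb S[T_q]$ as a local system of spectra on $X$. With the alternating sum $\partial$ of the face maps, these form a chain complex in the homotopy category of local systems.

Every equivariant integer matrix $\mathbb Z[T]\to\mathbb Z[T']$ is induced by a map of local systems. Indeed, such matrices are spanned by the indicator functions of orbits $O\subseteq T\times T'$. Each of these is realized by the transfer $\mathbb S[T]\to\mathbb S[O]$ followed by the projection to $\mathbb S[T']$.

Choose such lifts $\tilde\kappa$ of $\kappa$. The chain map $\partial\tilde\kappa+\tilde\kappa\partial$ induces the identity on the homology of every fiber. The fibers are finite sums of copies of $\mathbb S$, so this map is an equivalence in each degree. Thus $\mathbb S[T_\bullet]$ has a null-homotopic automorphism. Every additive functor to abelian groups therefore takes it to an exact complex.

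*Conclusion.* For a local system $L$ on $X$, put
$$\Theta(L)=\Big(B'\mapsto\tau_{\ge-n}\,\mathrm{Map}_X\big(L,\mathbb S[\mathcal C(B',B_J)]\big)\Big)\otimes_{\mathcal C}\mathcal G.$$
This functor is additive. It takes $\mathbb S[T_q]$ to $\Gamma^\flat$ of the corresponding covering of $X$, naturally in $q\ge-1$. So the augmented cochain complex $\pi_i\Theta(\mathbb S[T_\bullet])$ is exact for every $i$.

The Bousfield–Kan spectral sequence is then concentrated on one line at $E_2$, so it converges completely. It gives $\Theta(\mathbb S)\simeq\lim_q\Theta(\mathbb S[T_q])$. The same argument without the truncation treats $\Gamma$. ∎

### Proof of Lemma 10

Let $\mathrm{Tw}$ be the twisted arrow category of the simplex category. Its objects are monotone maps $\alpha:\{0,\dots,k\}\to\{0,\dots,q\}$. A morphism $\alpha\to\alpha'$ is a factorization $\alpha'=\beta\alpha\beta'$.

The projection $\alpha\mapsto q$ is a cocartesian fibration. Each fiber has the identity map as an initial object, so it is contractible. Hence pulling a cosimplicial diagram back to $\mathrm{Tw}$ does not change its limit.

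For $c=(c_0,\dots,c_q)\in\mathrm{Col}^{q+1}$, let $\mu(c,\alpha)$ be the common refinement of the colour partitions of $c_{\alpha(0)},\dots,c_{\alpha(k)}$. It has at least $s$ blocks, and the stabilizer of $c$ preserves each of them. With $\lambda$ ranging over the chains of $N_J$, define
$$X_{J,\alpha}=\Big(\coprod_{\lambda,c}N_\lambda^{\mu(c,\alpha)}\Big)\Big/G.$$
By Lemma 6, this space is finite of dimension at most $n$, and the blocks of $\lambda_{\min J}$ form a covering of it.

If $\mu'$ refines $\mu$, there is a map $N_\lambda^\mu\to N_\lambda^{\mu'}$: for $M'\subseteq M$, give $C\cap M'$ the ball of $C\cap M$. These maps compose strictly and commute with forgetting elements of $J$.

The partition $\mu(\beta^\ast c,\alpha)$ refines $\mu(c,\beta\alpha\beta')$. So we obtain maps $X_{J,\beta\alpha\beta'}\to X_{J,\alpha}$, and the $X_{J,\alpha}$ form a diagram of covered spaces. Starting from the one-block partition also gives maps $X_{J,q}\to X_{J,\alpha}$, natural in $J$ and $\alpha$. We get a commutative diagram

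$$
\begin{array}{ccccc}
\lim_{J,\alpha}\Gamma^\flat(X_{J,\alpha})&\longrightarrow&\lim_{J,q}\Gamma^\flat(X_{J,q})&\xleftarrow{\ \simeq\ }&\lim_J\Gamma^\flat(X_J)\\
\downarrow{\scriptstyle\simeq}&&\downarrow&&\downarrow\\
\lim_{J,\alpha}\Gamma(X_{J,\alpha})&\longrightarrow&\lim_{J,q}\Gamma(X_{J,q})&\xleftarrow{\ \simeq\ }&\lim_J\Gamma(X_J).
\end{array}
$$

The vertical equivalence is Lemma 8(i), and the horizontal ones are Lemma 9. By naturality, the classes $e$ at the bottom left and bottom right have the same image in the bottom middle. The class on the left lifts to the top row. Hence the class on the right comes from $\pi_0\lim_J\Gamma^\flat(X_J)$, which is zero by Lemma 8(ii). ∎

### Proof of Lemma 11

Suppose not. Then at each $(y,h)$ the $K\times m$ matrix
$$\theta_{ka}=h_a\,\big(r-\|v^k[y,h]-y_a\|\big)_+$$
is nonzero. Normalize its entries to sum to $1$. The balls of radius $r$ around the $y_a$ are disjoint, so each row has at most one nonzero entry.

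Such matrices form the join $L$ of $K$ copies of $[m]$, a complex of dimension $K-1$. Let $L_0$ be the subcomplex of matrices with a zero column. Write $\Delta=\Delta^{[m]}$. Following $\theta$ by column sums gives $P$-maps of pairs
$$(Y\times\Delta,\,Y\times\partial\Delta)\xrightarrow{\ \theta\ }(L,L_0)\longrightarrow(\Delta,\partial\Delta).$$
Column $a$ vanishes when $h_a=0$. So the composite is linearly homotopic, through $P$-maps of pairs, to the projection.

Use coefficients $\mathbb F_p$. By Lemma 1 and the Künneth formula, some $\omega\in H^n(BP)$ is nonzero on $Y/P$. A $p$-group preserves $\mathbb F_p$-orientations, so there is a Thom class $\vartheta\in H_P^{m-1}(\Delta,\partial\Delta)$. By the Thom isomorphism, $\omega\vartheta$ has nonzero pullback under the projection. Hence $H_P^{K^\ast-1}(L,L_0)\ne0$.

A simplex outside $L_0$ uses every column, so only the identity preserves it. Therefore $H_P^\ast(L,L_0)=H^\ast(L/P,L_0/P)$, which vanishes above degree $K-1$. This contradicts $K<K^\ast$. ∎

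### Proof of Theorem 12

**(a)** Take $\xi$ from Lemma 4. If $D=1$, then $K^\ast=m$, and we list the points of $\xi(u)$ in increasing order. If $D\ge2$, Lemmas 10 and 7 give an assignment rule, and we take the points $w^k(\xi(u))$ from Lemma 5. In both cases, project the points onto $\mathcal V$. This is continuous and does not increase distances to points of $R(u)$. The error is at most $\delta/10+\delta/2$.

**(b)** *The function.* Since $d\ge2\dim Q+1$, we can embed $Q$ as a polyhedron in the interior of $\mathcal U$. Choose an open neighborhood $\Omega$ that retracts onto $Q$. Pulling back $Y\times\Delta^{[m]}\to Q$ gives a $P$-covering $\tilde\Omega\to\Omega$ and an equivariant retraction $(y,h):\tilde\Omega\to Y\times\Delta^{[m]}$.

By a partition of unity and averaging over $P$, there is a smooth equivariant map $(\tilde y,\tilde h):\tilde\Omega\to(\mathbb R^D)^m\times\Delta^{[m]}$ with
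$$\|\tilde y_a-y_a\|<r/2,\qquad|\tilde h_a-h_a|<1/(2m).$$
We also choose the following smooth functions:

- cutoffs $\chi_1,\chi_2$ with values in $[0,1]$ and compact support in $\Omega$, such that $\chi_2=1$ on $Q$ and $\chi_1=1$ on the support of $\chi_2$;
- a radial, radially nonincreasing bump $b\ge0$ on $\mathbb R^D$ with $b(0)=1$ and support in $\{\|z\|<r/2\}$;
- $\psi(z)=\exp(-\|z\|^{-D})$, with $\psi(0)=0$.

Define
$$f(u,v)=\Lambda\|u\|^2-\prod_{a=1}^m\psi\big(v-\chi_1(u)\tilde y_a\big)+\chi_2(u)\sum_{a=1}^m\tilde h_a\,b(v-\tilde y_a).$$
The formula is symmetric in $a$, so it does not depend on the lift of $u$ to $\tilde\Omega$. The cutoffs make it well defined and smooth for all $u$. By compactness, it is strongly convex in $u$ for large $\Lambda$.

*The local maxima.* Fix $u$ and put $o_a=\chi_1(u)\tilde y_a$. The middle term of $f$ is $-e^{-\Psi}$, where $\Psi(v)=\sum_a\|v-o_a\|^{-D}$. We show that no $v\notin\{o_1,\dots,o_m\}$ is a local maximum.

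First suppose $\chi_2(u)\ne0$ and $\|v-o_a\|\le r$ for some $a$. Every other pole is more than $\gamma-2r=(4m-2)r$ from $v$. So the gradient of the $a$-th term of $\Psi$ is longer than all the other gradients together. Moving toward $o_a$ strictly increases $\Psi$ and does not decrease the bump term.

Otherwise the bump term vanishes near $v$, and $f$ is a strictly increasing function of $\Psi$ there. The Laplacian of $\Psi$ is $2D\sum_a\|v-o_a\|^{-D-2}>0$, which excludes an interior local maximum. On the boundary of $\mathcal V$, moving radially inward decreases the distance to every $o_a$, and so increases $\Psi$. Hence $|S(u)|\le m$.

*The gap.* Restrict a continuous $K$-beam with $K<K^\ast$ to $Q$, and take $u=[y,h]$ from Lemma 11. Evaluating $f$ at the points $\tilde y_a$ gives
$$\phi(u)\ge\Lambda\|u\|^2+\max_a\tilde h_a\ge\Lambda\|u\|^2+1/m.$$
Each beam lies in the support of at most one bump. If it lies in the $a$-th, then it is at distance less than $r$ from $y_a$. Hence $h_a=0$ and $\tilde h_a<1/(2m)$. The middle term of $f$ is nonpositive, so every beam has value at most $\Lambda\|u\|^2+1/(2m)$. ∎
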